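# Isotonic least squares is rate optimal on every partial order in $\ell_q$ loss for $q>2$, but not for $q<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han traced the near optimality of the multiple isotonic least squares estimator (LSE) in squared loss to the set structure of the model. We ask whether this optimality belongs to the estimator or to the loss. For every $q\in[1,\infty)\setminus\{2\}$ we determine the order of the largest ratio, over all partial orders on $n$ points, of the worst-case $\ell_q^q$ risk of the LSE to the minimax risk. For $q>2$ the ratio is bounded: the LSE is rate optimal on every partial order, with no entropy assumption and no logarithmic factor. For $q<2$ it is of order $n^{q(2-q)/6}$. Optimality already fails for the uniform design on $[0,1]^d$, for every $d\ge3$ and every $q\in[1,2)$.

## 1. Introduction

### 1.1. Overview

Let $(\mathcal X,\preceq)$ be a partially ordered set with $n$ elements, for instance $n$ distinct points of $\mathbb R^d$ ordered coordinatewise. Let $\mathcal M$ be the cone of isotonic functions on $\mathcal X$, and let $\mathcal M_1$ consist of those with values in $[0,1]$. We observe
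$$Y_x=f_0(x)+\xi_x,\qquad x\in\mathcal X,$$
where $f_0\in\mathcal M_1$ and the $\xi_x$ are i.i.d. $\mathcal N(0,1)$. The global empirical risk minimizer (ERM) is the LSE
$$\widehat f=\operatorname*{arg\,min}_{f\in\mathcal M}\sum_x(Y_x-f(x))^2 .$$

For regular designs in dimension $d\ge3$ the entropy integral of the model diverges. In this regime ERMs can converge too slowly [BM93]. Nevertheless $\widehat f$ attains the minimax rate in squared loss up to logarithms [HWCS19]. Han [Han21] explained this by reducing the problem to an empirical process indexed by sets, and using that the $L_1$ norm of an indicator equals its squared $L_2$ norm.

When the estimand is a set, the same identity makes all the losses $\|\cdot\|_q^q$ equal. For isotonic functions they differ. So does set structure make the ERM optimal, or only optimal in squared loss? To make this precise, put
$$R_q=\sup_{f_0\in\mathcal M_1}\mathbb E\|\widehat f-f_0\|_q^q,\qquad M_q=\inf_{\widetilde f}\sup_{f_0\in\mathcal M_1}\mathbb E\|\widetilde f-f_0\|_q^q,$$
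and let $\Gamma_q(n)$ be the maximum of $R_q/M_q$ over all partial orders on $n$ points. We prove (Theorem 3.1) that
$$\Gamma_q(n)\asymp_q\begin{cases}n^{q(2-q)/6},&1\le q<2,\\ 1,&2<q<\infty.\end{cases}$$

- If $q>2$, the LSE is minimax up to a constant that does not depend on the design, the dimension or the sample size.
- If $q<2$, it can lose a power of $n$. It does so in the random design model of [Han21] for every $d\ge3$ (Theorem 3.3). For example, its worst-case $L_1$ risk there is at least of order $n^{-1/(2d)}$, while $n^{-1/(d+2)}$ is attainable up to logarithms.

Here is a heuristic for the threshold. Suppose that near each level of $f_0$ the LSE displaces $N$ points by an amount $b$. Suppose also that the displacement is driven by the noise at only $N/\lambda$ of them, whose values the data leave uncertain up to $\lambda b$. An adversary can stretch a fraction $1/\lambda$ of the range of $f_0$ by the factor $\lambda$. This produces $\lambda^{-2}$ times as many errors, each $\lambda$ times as large, which no estimator can avoid. The resulting loss is $\lambda^{q-2}$ times that of the LSE. The main difficulty in obtaining a constant for $q>2$ is that the adversary must use all scales $b$ at once.

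### 1.2. Related works

On a chain, Zhang [Zha02] obtained the optimal order of $R_q$ for $1\le q<3$. For lattice and uniform designs, the LSE is analyzed in squared loss in [CGS18, HWCS19, Han21, PS22]. A reduction to sets similar to Han's appears in [KDR19].

The closest work is that of Deng and Zhang [DZ20]. On balanced lattices they prove the lower bound $n^{-\min\{q/(d+2),1/d\}}$ for $M_q/n$, and they analyze a block estimator in $\ell_q$ loss. They suggest that the complexity of upper sets might make the LSE suboptimal, and note that their lattice bounds do not apply to it. Prasadan and Neykov [PN24] characterize the optimality of convex-constrained LSEs in squared loss. They show that a bounded isotonic LSE can be suboptimal when the noise level far exceeds the range; here the two are equal. We know of no earlier comparison of $R_q$ with $M_q$ on general partial orders for $q\ne2$, and no earlier proof of suboptimality for $q<2$.

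Several devices below are borrowed. Comparing local entropy with minimax risk goes back to [Bir83, YB99]. Offset suprema are used as in [LRS15]. The absorption in Section 5.1 is a good-$\lambda$ argument [BG70], and the functional in Section 4.3 is a relative of the Wills functional [Vit96]. In Section 5.2, the piecewise constant truth is modeled on the piecewise affine one of [KGGS24], and the perturbation along antichains follows [HWCS19].

### 1.3. Organization

Section 2 states bounds for processes indexed by upper sets. Section 3 applies them to the LSE. Sections 4 and 5 contain the proofs, and the Appendix lists the quoted results.

### 1.4. Notation

Norms $\|\cdot\|_q$ on $\mathbb R^{\mathcal X}$ are unnormalized. We write $\xi(A)=\sum_{x\in A}\xi_x$, and $A\triangle A'$ for the symmetric difference. A *dyadic* number is an element of $\{2^i:i\in\mathbb Z\}$. Sums over $a,b,j,\lambda,\delta$ run over dyadic numbers. Constants in $\lesssim$ and $\asymp$ depend only on $q$, and on $\kappa$ or $d$ where these appear.

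## 2. Gaussian processes indexed by upper sets

### 2.1. Setup

Let $\mathscr U$ be the class of upper sets of $\mathcal X$, including $\emptyset$. Let $w$ be the *width* of $\mathcal X$, the largest size of an antichain. Fix $f_0\in\mathcal M_1$ and write $\mathcal X(s,t]=\{x:s<f_0(x)\le t\}$. For $t\in\mathbb R$ and $b,\kappa>0$, define
$$z_\kappa(t,b)=\mathbb E\max_{U\in\mathscr U}\Big\{\xi\big(U\cap\mathcal X(t-2b,t-b]\big)-\kappa b\,\big|U\cap\mathcal X(t-2b,t-b/2]\big|\Big\},$$
$$z(t)=\mathbb E\max_{U\in\mathscr U}\sum_{x\in U:\,f_0(x)\le t}\Big\{\xi_x-\tfrac12\big(t-f_0(x)\big)\Big\}.$$
Both quantities are nonnegative.

### 2.2. Bounds by the minimax risk

**Theorem 2.1.** *The following hold for every finite partial order and every $f_0\in\mathcal M_1$.*

1. *If $q>2$ and $\kappa>0$, then $\displaystyle\sum_b b^{q-2}\int z_\kappa(t,b)\,dt\lesssim M_q$.*
2. *If $1\le q<2$, then $\displaystyle\int z(t)\,dt\lesssim M_q$.*

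*Proof.* See Section 4. ∎

**Remark 2.2.** The penalty in $z_\kappa$ is charged on a wider band than the noise. This limits the number of points that must move when a set is lifted, which is what allows different scales to be combined in Proposition 4.3.

## 3. Rate optimality of the isotonic LSE

### 3.1. Arbitrary partial orders

**Theorem 3.1.**

1. *If $q>2$, then $R_q\lesssim M_q$ for every finite partial order.*
2. *If $1\le q<2$, then for every partial order on $n$ points,*
$$R_q\lesssim n^{1-q/2}M_q^{q/2}\lesssim n^{q(2-q)/6}M_q .$$
3. *If $1\le q<2$, then for every $n$ some set of $n$ points of $\mathbb R^2$ has $R_q\gtrsim n^{q(2-q)/6}M_q$.*

*Proof.* See Section 5.1. ∎

**Remark 3.2.**

1. For $q>3$ the common order is explicit: $R_q\asymp M_q\asymp w$. Indeed, inserting (4.1) into (5.2) gives $R_q\lesssim w$, and (4.2) gives the converse.
2. At $q=2$ the sum in (4.8) has $O(\log n)$ equal terms, so the proof gives $1\le\Gamma_2(n)\lesssim\log(en)$. We do not pursue this boundary case.

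### 3.2. Uniform design on the cube

Now let $Y_i=f_0(X_i)+\xi_i$ for $1\le i\le n$. The $X_i$ are i.i.d. with the uniform law $P$ on $[0,1]^d$, independent of the standard Gaussian errors. Let $\mathcal F_d$ be the class of isotonic functions from $[0,1]^d$ to $[0,1]$. Let $\widehat f_n$ be any isotonic function on the cube that minimizes the sum of squares, and let $\bar f_n=0\vee\widehat f_n\wedge1$. For $f_0\in\mathcal F_d$ we have $|\bar f_n-f_0|\le|\widehat f_n-f_0|$, so the lower bound below also holds for $\widehat f_n$.

**Theorem 3.3.** *Let $d\ge3$ and $1\le q<2$. For all large $n$,*
$$\sup_{f_0\in\mathcal F_d}\mathbb E\|\bar f_n-f_0\|_{L_q(P)}^q\asymp n^{-q/(2d)},\tag{3.1}$$
*whereas*
$$\inf_{\widetilde f}\sup_{f_0\in\mathcal F_d}\mathbb E\|\widetilde f-f_0\|_{L_q(P)}^q\lesssim n^{-\min\{q/(d+2),\,1/d\}}\log^2n.\tag{3.2}$$
*In particular, the LSE is suboptimal by a power of $n$.*

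*Proof.* See Section 5.2. ∎

The new statement is the lower bound in (3.1). The exponent in (3.2) is that of [DZ20], and we include a short proof for completeness.

## 4. Proofs for Section 2

### 4.1. Preliminaries

By Dilworth's theorem, fix a partition of $\mathcal X$ into $w$ chains. For any $B\subset\mathcal X$, an upper set meets the part of each chain lying in $B$ in a terminal segment. Let $S_m$ be a standard Gaussian random walk. Maximizing chain by chain gives, for $\mu>0$,
$$\mathbb E\max_{U}\{\xi(U\cap B)-\mu|U\cap B|\}\le w\,\mathbb E\max_{m\ge0}(S_m-\mu m)\le w\min\Big\{\frac1{2\mu},\sum_{m\ge1}\sqrt m\,e^{-\mu^2m/2}\Big\}.\tag{4.1}$$

Let $\mathsf m(B,\beta)$ be the minimax risk, in the loss $|\widetilde A\triangle A|$, for estimating $A\in\{U\cap B:U\in\mathscr U\}$ from $(\beta\mathbf 1_A(x)+\xi_x)_{x\in B}$. Estimators may be randomized. The parameter and action sets are finite, so a minimax estimator and a least favorable prior exist.

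**Lemma 4.1.** *Let $q\ge1$. Let $B_0,\dots,B_{L-1}$ partition $\mathcal X$ so that the index of the part containing $x$ is isotonic in $x$. If $L\beta\le1$, then*
$$(\beta/2)^q\sum_l\mathsf m(B_l,\beta)\le M_q .$$
*Moreover,*
$$M_q\gtrsim w\vee n^{1-q/3}.\tag{4.2}$$

*Proof.* Draw the sets $A_l\subset B_l$ independently from least favorable priors, and let $\theta=\beta(l+\mathbf 1_{A_l})$ on $B_l$. Then $\theta\in\mathcal M_1$. Given $\widetilde f$, put $\widetilde A_l=\{x\in B_l:\widetilde f(x)>\beta(l+1/2)\}$. Then
$$\|\widetilde f-\theta\|_q^q\ge(\beta/2)^q\sum_l|\widetilde A_l\triangle A_l|.$$
Observations outside $B_l$ only randomize $\widetilde A_l$, which proves the first claim.

For (4.2), first take $L=3$ and $\beta=1/3$. Let $B_1$ be a largest antichain and $B_0$ the set of points strictly below some point of it. Every subset of $B_1$ has the form $U\cap B_1$, so $\mathsf m(B_1,1/3)\gtrsim w$.

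Next, cut a linear extension of $\preceq$ into $L=\lceil n^{1/3}\rceil$ consecutive parts of nearly equal size, and take $\beta=1/L$. Then $\beta^2|B_l|\le2$, and testing $\emptyset$ against $B_l$ gives $\mathsf m(B_l,\beta)\gtrsim|B_l|$. ∎

### 4.2. Proof of Theorem 2.1-(1)

The proof has two steps. Chaining bounds $z_\kappa$ in terms of local packings of upper sets. Packings from all levels and scales are then combined into priors on $\mathcal M_1$.

Given $(t,b)$ and an integer $k\ge0$, put
$$\tau_k=t-b+\frac b{k+2},\qquad B_k=\mathcal X(t-2b,\tau_k],\qquad d_k(U,U')=|(U\triangle U')\cap B_k|.$$
The bands $B_k$ decrease in $k$, and all contain $B=\mathcal X(t-2b,t-b]$. The penalty in $z_\kappa$ is charged on $B_0$.

For dyadic $j$, let $H(k,j)$ be the logarithm of the largest size of a family $\mathscr P\subset\mathscr U$ such that, for all $U\in\mathscr P$ and all $U'\in\mathscr P\setminus\{U\}$,
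$$|U\cap B_0|\le2^kj,\qquad d_k(U,U')\le2j,\qquad d_{k+1}(U,U')>j/2.\tag{4.3}$$
Counting the points of $U\cap B_k$ on each chain embeds $(\mathscr U,d_k)$ isometrically in $\ell_1^w$. Since $d_k\ge d_{k+1}$, a volume comparison gives
$$H(k,j)\le w\log9\le3w.\tag{4.4}$$
For dyadic $\lambda$, let $J_{k,\lambda}(t,b)$ be the largest dyadic $j$ with $H(k,j)\ge\lambda^2b^2j$, or $0$ if there is none.

**Proposition 4.2.** *For all $t$ and $b$,*
$$z_\kappa(t,b)\lesssim b\sum_{k\ge0}\sum_\lambda(k+1)^{2q+2}\,\lambda\,(1\wedge2^{-k}\lambda)^q\,J_{k,\lambda}(t,b).$$

*Proof.* For dyadic $N\ge1$, let
$$\mathscr U_N=\{U:|U\cap B_0|\le N\},\qquad Z_N=\max_{U\in\mathscr U_N}\xi(U\cap B)\ge0 .$$
Peeling gives $z_\kappa\le\sum_N\mathbb E(Z_N-\kappa bN/2)_+$. Since $\emptyset\in\mathscr U_N$, each variable in the maximum has standard deviation at most $\sqrt{2\pi}\,\mathbb EZ_N$. Gaussian concentration therefore gives $\mathbb EZ_N^{q+1}\lesssim(\mathbb EZ_N)^{q+1}$. Put $\Psi(u)=u\wedge u^{q+1}$. As $(u-y)_+\le u\wedge(u^{q+1}/y^q)$, we obtain
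$$z_\kappa(t,b)\lesssim\sum_NbN\,\Psi\big(\mathbb EZ_N/(bN)\big).\tag{4.5}$$

Fix $N$, and write $j_k=2^{-k}N$ and $H_k=H(k,j_k)$. We construct nested partitions of $\mathscr U_N$ whose cells at level $k$ have $d_k$-diameter at most $2j_k$. Level $0$ is $\mathscr U_N$ itself. In a cell at level $k$, take a maximal family with pairwise $d_{k+1}$-distances above $j_k/2$. It satisfies (4.3), so it has at most $e^{H_k}$ members. Assigning each set to a nearest member produces cells of $d_{k+1}$-diameter at most $j_k=2j_{k+1}$. Once $2j_k<1$, the cell determines $U\cap B$.

Choose a representative of each cell, with $\emptyset$ at level $0$. There are at most $\exp(H_0+\dots+H_k)$ links between levels $k$ and $k+1$, each with variance at most $2j_k$. Hence
$$\mathbb EZ_N\le\sum_k2\sqrt{j_k(H_0+\dots+H_k)}\le7\sum_k\sqrt{j_kH_k}\le14\max_k\,(k+1)^2\sqrt{j_kH_k}.$$
Since $\Psi(cu)\le c^{q+1}\Psi(u)$ for $c\ge1$, (4.5) yields
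$$z_\kappa(t,b)\lesssim b\sum_{k}\sum_j(k+1)^{2q+2}\,2^kj\,\Psi\Big(2^{-k}\sqrt{H(k,j)/(b^2j)}\Big).$$
For each nonzero term, let $\lambda$ be the largest dyadic number with $\lambda^2b^2j\le H(k,j)$. Then the square root is less than $2\lambda$, and $j\le J_{k,\lambda}$. The dyadic $j\le J_{k,\lambda}$ sum to at most $2J_{k,\lambda}$. Finally, $2^k\Psi(2^{-k}\lambda)=\lambda(1\wedge2^{-k}\lambda)^q$. ∎

**Proposition 4.3.** *For every $k\ge0$ and every dyadic $\lambda$,*
$$\sum_{b\le1\wedge\lambda^{-1}}b^{q-1}\int J_{k,\lambda}(t,b)\,dt\lesssim(k+1)^{2q+1}(1\vee\lambda)\,\lambda^{-q}M_q .$$

*Proof.* It suffices to treat finitely many $b$. Write $J=J_{k,\lambda}$.

**Step 1: selecting sites.** If $J(t,b)>0$, then $B_0\ne\emptyset$, so $t\in(0,3)$. For each $b$, averaging provides a translate of $2b\mathbb Z$ on which $2b\sum_tJ(t,b)\ge\int J(t,b)\,dt$. Call $g=(t_g,b_g)$ a *site* if $t_g$ lies in the translate chosen for $b_g$ and $J_g:=J(t_g,b_g)>0$. The sum to be bounded is at most $2\sum_gb_g^qJ_g$. Sites of equal scale have disjoint bands $B_0(g)$.

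Group the sites by the residue of $\log_2b_g$ modulo $k+8$, and by the interval $(y,y+1/\lambda]$, $y\in\lambda^{-1}\mathbb Z$, that contains $t_g$. There are at most $(k+8)\lceil3\lambda\rceil$ groups. Fix one, and put
$$\Sigma=\sum_{g\text{ in the group}}b_g^qJ_g,\qquad S=2^{k+8},\qquad\gamma=\frac1{(k+2)(k+3)}.$$
Distinct scales in the group differ by powers of $S$, and $S\ge4/\gamma$. It remains to show that $(\lambda\gamma)^q\Sigma\lesssim M_q$.

**Step 2: a product prior.** Each site has a family $\mathscr P_g$ satisfying (4.3) with $j=J_g$, and with $\log|\mathscr P_g|\ge\lambda^2b_g^2J_g>0$. For $U\in\mathscr P_g$, let
$$v_{g,U}=(\tau_k(g)-f_0)\,\mathbf 1_{U\cap B_k(g)}.$$
Then $0\le v_{g,U}\le2b_g$, and $v_{g,U}\ge\gamma b_g$ on $U\cap B_{k+1}(g)$. The function $f_0+v_{g,U}$ equals $f_0\vee\tau_k(g)$ on the upper set $U\cap\{f_0>t_g-2b_g\}$ and equals $f_0$ elsewhere. It is therefore isotonic.

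For $\omega\in\prod_g\mathscr P_g$, define
$$\theta_\omega=\phi\circ\Big(f_0+\max_gv_{g,\omega_g}\Big),\qquad\phi(u)=0\vee\frac{\lambda(u-y)+2}4\wedge1 .$$
A maximum of isotonic functions is isotonic, so $\theta_\omega\in\mathcal M_1$. On $\bigcup_gB_0(g)$ the argument of $\phi$ lies in $[y-2/\lambda,y+1/\lambda]$, because $b_g\le1/\lambda$. On that interval $\phi$ is affine with slope $\lambda/4$.

If $\omega$ and $\omega'$ differ only at $g$, the Kullback–Leibler divergence between the corresponding laws is at most
$$\tfrac12(\lambda/4)^2(2b_g)^2\cdot2J_g\le\tfrac14\log|\mathscr P_g|.$$
Let $\omega$ be uniform. Fano's inequality (A2), applied conditionally on the other coordinates, shows that every estimator $\widehat\omega$ satisfies
$$\mathbb P(\widehat\omega_g\ne\omega_g)\ge1/10\quad\text{for all }g.\tag{4.6}$$

**Step 3: separation.** Fix any $\omega,\omega'$, and let
$$E_g=(\omega_g\triangle\omega_g')\cap B_{k+1}(g),\qquad F_g=(\omega_g\cup\omega'_g)\cap B_0(g).$$
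Then $E_g\subset F_g$ and $|F_g|\le2^{k+1}J_g$. Also $|E_g|>J_g/2$ if $\omega_g\ne\omega_g'$.

Call $x\in E_g$ *hidden for $g$* if $x\in F_{g'}$ for some $g'$ with $b_{g'}>b_g$. A point lies in at most one $E_g$ of each scale, so
$$\sum_gb_g^q\,\#\{x\in E_g\text{ hidden for }g\}\le\sum_{g'}|F_{g'}|\,b_{g'}^q\sum_{l\ge1}S^{-lq}\le\Sigma/64 .$$

Suppose that $x\in E_g$ is not hidden for $g$, say with $x\in\omega_g\setminus\omega'_g$. Under $\omega$ the maximal perturbation at $x$ is at least $\gamma b_g$. Under $\omega'$ only finer scales contribute, so it is at most $2b_g/S\le\gamma b_g/2$. Thus $|\theta_\omega(x)-\theta_{\omega'}(x)|\ge\lambda\gamma b_g/8$. A given $x$ is in this situation for at most one $g$. Hence
$$\|\theta_\omega-\theta_{\omega'}\|_q^q\ge\Big(\frac{\lambda\gamma}8\Big)^q\Big(\frac12\sum_gb_g^qJ_g\mathbf 1_{\omega_g\ne\omega_g'}-\frac\Sigma{64}\Big).$$

Given an estimator $\widetilde f$, let $\widehat\omega$ minimize $\|\widetilde f-\theta_{\widehat\omega}\|_q$. Then $\|\theta_{\widehat\omega}-\theta_\omega\|_q\le2\|\widetilde f-\theta_\omega\|_q$. Taking expectations and using (4.6) gives
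$$2^qM_q\ge(\lambda\gamma/8)^q\big(\tfrac1{20}-\tfrac1{64}\big)\Sigma .\qquad∎$$

*Proof of Theorem 2.1-(1).* We have $z_\kappa(t,b)=0$ unless $t\in[b,1+2b]$. By (4.1) and (4.2), the scales $b>1$ therefore contribute $O(w)=O(M_q)$.

For the scales $b\le1$, put $\eta=(q-2)\wedge\frac12>0$. By (4.4), $J_{k,\lambda}\le3w/(\lambda b)^2$, so
$$\sum_{1/\lambda<b\le1}b^{q-1}\int J_{k,\lambda}\,dt\le9w\lambda^{-2}\sum_{b>1/\lambda}b^{\eta-1}\lesssim\lambda^{-1-\eta}M_q .$$
The left side vanishes for $\lambda\le1$. Combining this with Propositions 4.2 and 4.3,
$$\sum_{b\le1}b^{q-2}\int z_\kappa\,dt\lesssim M_q\sum_{k\ge0}(k+1)^{4q+3}\Big\{2^{-kq}\sum_{\lambda\le1}\lambda+\sum_{\lambda>1}\lambda^{-\eta}(1\wedge2^{-k}\lambda)^q\Big\}.$$
Since $(1\wedge2^{-k}\lambda)^q\le(2^{-k}\lambda)^{\eta/2}$, the expression in braces is $O(2^{-k\eta/2})$. The series converges. ∎

### 4.3. Proof of Theorem 2.1-(2)

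For $t<0$ we have $z(t)=0$. Applying (4.1) with $\mu=(t-1)/2$ gives $\int_2^\infty z(t)\,dt\lesssim w$.

Fix $t\in[0,2]$. On $\mathcal X_t=\{f_0\le t\}$ let $\rho=t-f_0$, and let $\mathscr A=\{U\cap\mathcal X_t:U\in\mathscr U\}$. For dyadic $\delta\le1$ and an arbitrary $A_0\subset\mathcal X_t$, define
$$p_\delta(A)=\frac12\sum_{x\in A}\big(\delta\vee\rho(x)\big),\qquad W_\delta(A_0)=\max_{A\in\mathscr A}\{\xi(A)-\xi(A_0)-p_\delta(A\triangle A_0)\},$$
$$G(\delta)=\max_{A_0\subset\mathcal X_t}\frac4\delta\log\mathbb E\,e^{\delta W_\delta(A_0)/4}.$$

First, $G(1)\lesssim w$. Indeed, we may maximize separately over the part $C$ of each chain lying in $\mathcal X_t$. These parts are independent. A terminal segment of length $m$ differs from $A_0\cap C$ in at least $\big|m-|A_0\cap C|\big|$ points. So each part contributes to the exponential moment a factor at most
$$\sum_m\exp\big\{(\tfrac1{32}-\tfrac18)\big|m-|A_0\cap C|\big|\big\}=O(1).$$

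Next let $\delta\le1/2$, $\beta=\delta/4$, $B=\mathcal X(t-2\delta,t]$ and $h=\mathsf m(B,\beta)$. We claim that
$$G(\delta)\le G(2\delta)+7\delta h+6/\delta.\tag{4.7}$$

Fix $A_0$. Let $\mathscr N$ be a maximal subfamily of $\{U\cap B:U\in\mathscr U\}$ with pairwise Hamming distances above $4h$. For $T\in\mathscr N$, put
$$A_T=T\cup(A_0\setminus B),\qquad u_T=\mathbf 1_{A_T}-\mathbf 1_{A_0},\qquad m_T=\|u_T\|_2^2 .$$
Let $\widetilde A$ be a minimax estimator in the problem defining $h$. The events $\{|\widetilde A\triangle T|\le2h\}$ are disjoint, and each has probability at least $1/2$ under the parameter $T$. By Cauchy–Schwarz, each has probability at least $e^{-\beta^2m_T}/4$ when the mean is $\beta\mathbf 1_{A_0\cap B}$. Therefore
$$\sum_{T\in\mathscr N}e^{-\beta^2m_T}\le4 .$$

Assign each $A\in\mathscr A$ to some $T$ with $|(A\cap B)\triangle T|\le4h$. The weights in $p_\delta$ and $p_{2\delta}$ agree off $B$. On $B$ the former are at least $\delta/2$ and the latter equal $\delta$. Thus
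$$p_\delta(A\triangle A_0)\ge p_{2\delta}(A\triangle A_T)+\delta m_T/2-6\delta h .$$

Bound $e^{\beta W_\delta(A_0)}$ by a sum over $T$, and write $\xi(A)-\xi(A_0)=\langle\xi,u_T\rangle+\xi(A)-\xi(A_T)$. Then apply the identity
$$\mathbb E\,e^{\beta\langle\xi,u_T\rangle}F(\xi)=e^{\beta^2m_T/2}\,\mathbb EF(\xi+\beta u_T).$$
Since $u_T$ is supported in $B$, the shift increases $\xi(A)-\xi(A_T)$ by at most $4\beta h=\delta h$ for each $A$ assigned to $T$. Consequently,
$$\mathbb E\,e^{\beta W_\delta(A_0)}\le\sum_Te^{-3\beta^2m_T/2+7\beta\delta h}\,\mathbb E\,e^{\beta W_{2\delta}(A_T)}\le4\,e^{7\beta\delta h+\beta G(2\delta)}.$$
The last step uses $\mathbb Ee^{\beta W}\le(\mathbb Ee^{2\beta W})^{1/2}$. This proves (4.7).

As $t$ runs through a translate of $2\delta\mathbb Z$, the nonempty bands $\mathcal X(t-2\delta,t]$ partition $\mathcal X$ into at most $4/\delta$ parts. Applying Lemma 4.1 and integrating over the translates gives
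$$\int\mathsf m\big(\mathcal X(t-2\delta,t],\delta/4\big)\,dt\lesssim\delta^{1-q}M_q .$$

Choose a dyadic $\delta_0\le1$ with $\delta_0\asymp n^{-1/3}$. By Jensen's inequality, $z(t)\le G(\delta_0)+\frac12\delta_0|\mathcal X(t-\delta_0,t]|$. Iterating (4.7) and integrating in $t$, we find
$$\int z(t)\,dt\lesssim w+n\delta_0^2+\delta_0^{-1}+M_q\sum_{\delta_0\le\delta\le1/2}\delta^{2-q}.\tag{4.8}$$
For $q<2$ the sum is bounded, and $w+n^{1/3}\lesssim M_q$ by (4.2). ∎

## 5. Proofs for Section 3

### 5.1. Proof of Theorem 3.1

Let $\widehat U_t=\{\widehat f>t\}$ and $\widehat e=\widehat f-f_0$. The optimality conditions for $\widehat f$ give $\sum_{x\in U}(Y_x-\widehat f(x))\le0$ for all $U\in\mathscr U$, with equality at $U=\widehat U_t$. Hence
$$\widehat U_t\ \text{ maximizes }\ U\mapsto\sum_{x\in U}(Y_x-t)\ \text{ over }\mathscr U.\tag{5.1}$$

For $a\ge0$, let $D_t(a)=\widehat U_t\cap\{f_0\le t-a\}$. Removing it from $\widehat U_t$ leaves an upper set, so (5.1) gives
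$$\xi(D_t(a))\ge\sum_{x\in D_t(a)}(t-f_0(x))\ge a|D_t(a)|.$$
It suffices to bound $\widehat e_+$. The negative part follows by reversing the order and replacing $f_0$ by $1-f_0$, which leaves $M_q$ unchanged.

**Part (1).** Put $\pi(a)=\mathbb E\int|D_t(a)|\,dt=\mathbb E\sum_x(\widehat e(x)-a)_+$. For dyadic $a$, the set $D_t(a)$ is the disjoint union of the sets $\widehat U_t\cap\mathcal X(t-2b,t-b]$ over $b\ge a$. Also $\widehat U_t\cap\mathcal X(t-2b,t-b/2]\subset D_t(b/2)$. Therefore
$$a\,\pi(a)\le\sum_{b\ge a}\Big\{\int z_\kappa(t,b)\,dt+\kappa b\,\pi(b/2)\Big\}.$$

Let $\Lambda=\sum_aa^{q-1}\pi(a)$, so that $\Lambda\asymp\mathbb E\|\widehat e_+\|_q^q<\infty$. Multiply the last display by $a^{q-2}$ and sum over $a$. With $c=(1-2^{2-q})^{-1}$, this gives
$$\Lambda\le c\sum_bb^{q-2}\int z_\kappa(t,b)\,dt+c\,\kappa\,2^{q-1}\Lambda .$$
The choice $\kappa=2^{-q}/c$ absorbs the last term:
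$$\mathbb E\|\widehat e_+\|_q^q\lesssim\sum_bb^{q-2}\int z_\kappa(t,b)\,dt.\tag{5.2}$$
Now apply Theorem 2.1-(1).

**Part (2).** Taking $a=0$ gives $\frac12\mathbb E\sum_{x\in D_t(0)}(t-f_0(x))\le z(t)$. Integration in $t$ yields $\frac14\mathbb E\|\widehat e_+\|_2^2\le\int z(t)\,dt$. So $R_2\lesssim M_q$ by Theorem 2.1-(2). Hölder's inequality and (4.2) now give
$$R_q\le n^{1-q/2}R_2^{q/2}\lesssim M_q\,(n/M_q)^{1-q/2}\lesssim n^{q(2-q)/6}M_q .$$

**Part (3).** Since $R_q\ge M_q$, we may assume that $n$ is large. Put
$$K=\lfloor n^{q/6}\rfloor,\qquad w=\lfloor n^{1-q/3}\rfloor,\qquad N=\lfloor wK/4\rfloor .$$
Let $\mathcal X$ be the ordinal sum
$$C_0\prec A_1\prec C_1\prec\dots\prec A_K\prec C_K .$$
Each $A_l$ is an antichain of size $w$, and $C_1,\dots,C_K$ are chains of length $2N$. The chain $C_0$ holds the remaining points, of which there are at least $n/4$. To realize this order in $\mathbb R^2$, put the parts in successive squares along the diagonal, with chains on increasing segments and antichains on decreasing ones.

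*The minimax risk.* Use the univariate LSE on the chain $\bigcup_lC_l$. By (A3) and Hölder's inequality, its $\ell_q^q$ risk is $O(n^{1-q/3})$. Match each $x\in A_l$ to a distinct $x'\in C_{l-1}$, and copy the fitted value from $x'$ to $x$. For $f\in\mathcal M_1$,
$$\sum_l\sum_{x\in A_l}(f(x)-f(x'))^q\le w\sum_l\Big(\max_{A_l}f-\min_{C_{l-1}}f\Big)\le w .$$
Hence $M_q\lesssim w$.

*The risk of the LSE.* Let $f_0$ start at $0$ and jump by $1/K$ in the middle of each of $C_1,\dots,C_K$. Fix $l\ge1$, and put $\tau=1/(2K)$ and $t=l/K-\tau$. Then $f_0=t-\tau$ on $A_l$ and on the lower half of $C_l$, while $f_0=t+\tau$ on the upper half.

Suppose that $\widehat U_t$ meets $C_l$ without containing it. Adding to it the rest of $C_l$ and the set $\{x\in A_l:\xi_x>0\}$ gives an upper set. The criterion in (5.1) increases by at least
$$\sum_{x\in A_l}(\xi_x)_+-\tau(w+N)-\max_I|\xi(I)|,$$
where $I$ ranges over the initial segments of $C_l$. The first term is $(1+o_P(1))\,w/\sqrt{2\pi}$, and $\tau(w+N)\le w/4$. The maximum is $O_P(\sqrt N)=o_P(w)$, because $K=o(w)$ when $q<2$. So the displayed quantity is positive with probability tending to one, uniformly in $l$.

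On that event, (5.1) forces $\widehat U_t$ either to contain $C_l$ or to miss it. In both cases $|\widehat e|\ge\tau$ at $N$ points of $C_l$. Summing over $l$,
$$R_q\gtrsim KN\tau^q\asymp wK^{2-q}\gtrsim n^{q(2-q)/6}M_q .\qquad∎$$

### 5.2. Proof of Theorem 3.3

Write $r=n^{-1/(2d)}$ and $\bar e=\bar f_n-f_0$, and let $\mathbb P_n$ be the empirical measure. For $f\in\mathcal F_d$,
$$\sum_i(Y_i-f(X_i))^2=\sum_iY_i^2-2\int_0^1\sum_{i:f(X_i)>t}(Y_i-t)\,dt .$$
By (5.1), $\bar f_n$ therefore minimizes the sum of squares over $\mathcal F_d$.

**Step 1: the upper bound in (3.1).** This step is the argument of [Han21]. Integrating (A4) over level sets gives $\mathbb E\sup_{f\in\mathcal F_d}|\mathbb P_n\xi(f-f_0)|\lesssim r^2$. Symmetrization and contraction give the same bound for $\mathbb E\sup_f|(\mathbb P_n-P)(f-f_0)^2|$. Since $\mathbb P_n\bar e^2\le2\mathbb P_n\xi\bar e$, we get
$$\mathbb E\,P\bar e^2\lesssim r^2.\tag{5.3}$$
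The upper bound follows by Jensen's inequality. For the lower bound, it suffices to find $f_0$ with $\mathbb E\,P|\bar e|\gtrsim r$.

**Step 2: the LSE correlates with the noise.** Let $m=\lfloor1/r\rfloor$. Cut the cube into $m^d$ *blocks* of side $1/m$, and each block into $m^d$ *cells* of side $1/m^2$. Index the blocks, and the cells within each block, by $\{0,\dots,m-1\}^d$. Let $I_1(x)$ and $I_2(x)$ be the sums of the block indices and of the cell indices of $x$. Let $s(x)$ be the indicator that the errors at the design points in the cell of $x$ have a positive sum. Define
$$f_0=\frac{I_1}{dm},\qquad g=f_0+\epsilon\,(I_2+s),\qquad\epsilon=\frac c{d^2m^2},$$
where $c\in(0,1]$.

We have $0\le g-f_0\le\epsilon dm\le1/(dm)$. Passing to a higher block raises $I_1$ by at least one. Passing to a higher cell of the same block raises $I_2$ by at least one. Hence $f_0,g\in\mathcal F_d$.

There are $m^{2d}\asymp n$ cells, each occupied with probability at least $1-1/e$. Comparing $\bar f_n$ with $g$ gives, for some $c_d>0$,
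$$2\,\mathbb E\,\mathbb P_n\xi\bar e\ge\mathbb E\{2\mathbb P_n\xi(g-f_0)-\mathbb P_n(g-f_0)^2\}\ge c_d\,\epsilon-c\,\epsilon .$$
With $c$ small enough,
$$\mathbb E\,\mathbb P_n\xi\bar e\gtrsim r^2.\tag{5.4}$$

**Step 3: small sets correlate weakly with the noise.** Fix a block $Q$ with uniform law $P_Q$. Let $\nu=n/m^d$, so that $\nu^{-1/d}\asymp r$. Write $\xi(U)=\sum_i\xi_i\mathbf 1_U(X_i)$, and put
$$T_Q=\sup_U\frac{|\xi(U)|}{(P_Q(U)\vee\nu^{-1})^{3/5}},$$
where $U$ ranges over the upper and lower subsets of $Q$. With $\|\cdot\|_{5/2}$ denoting the moment norm, we claim that
$$\|T_Q\|_{5/2}\lesssim\nu^{1-1/d}.\tag{5.5}$$

By symmetry it suffices to consider lower sets. Rescale $Q$ to the unit cube, and partition it, up to a null set, into the boxes $\prod_i(2^{-s_i-1},2^{-s_i}]$ with $s\in\mathbb Z_{\ge0}^d$. Consider a box whose expected number of points is $v$. By (A4), applied conditionally on that number, the supremum of $|\xi(U)|$ over the lower subsets of the box has moment norm $O(v^{1-1/d}+v^{2/5})$.

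A lower set of volume at most $2^{-l}$ meets only boxes with $\sum_is_i\ge l-d$. Summing over these boxes gives, for $\nu^{-1}\le2^{-l}\le1$,
$$\Big\|\sup_{P_Q(U)\le2^{-l}}|\xi(U)|\Big\|_{5/2}\lesssim(l+1)^{d-1}(\nu2^{-l})^{1-1/d}.$$
Multiply by $2^{3(l+1)/5}$ and sum over $l$. The series converges because $3/5<1-1/d$. This proves (5.5).

**Step 4: the lower bound in (3.1).** Since $f_0$ is constant on $Q$, the error $\bar e$ is isotonic there. Integrating over its level sets gives
$$\sum_{X_i\in Q}\xi_i\bar e(X_i)\le2T_Q\int_0^1\big(P_Q(|\bar e|>y)\vee\nu^{-1}\big)^{3/5}dy .$$
Fix $y_0>0$. Use Markov's inequality with the first moment for $y\le y_0$, and with the second moment for $y>y_0$. The integral is at most a constant times
$$y_0^{2/5}(P_Q|\bar e|)^{3/5}+y_0^{-1/5}(P_Q\bar e^2)^{3/5}+\nu^{-3/5}.$$

Average over $Q$, take expectations, and apply Hölder's inequality with exponents $5/2$ and $5/3$. With $y_0=Lr$, (5.3)–(5.5) give
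$$r^2\lesssim r\Big\{(Lr)^{2/5}(\mathbb E\,P|\bar e|)^{3/5}+L^{-1/5}r+r^{3d/5}\Big\}.$$
As $3d/5>1$, the last two terms can be absorbed when $L=L(d)$ and $n$ are large. Thus $\mathbb E\,P|\bar e|\gtrsim r$.

**Step 5: proof of (3.2).** Let $f_0\in\mathcal F_d$ be arbitrary, and set $f_0=0$ at points with a negative coordinate. For dyadic $h\in[(\log n/n)^{1/d},1]$, let
$$V_h(x)=\frac1{nh^d}\sum_iY_i\mathbf 1\{x-h\mathbf 1\le X_i\le x\},\qquad\sigma_h=C\sqrt{\frac{\log n}{nh^d}}.$$
The mean of $V_h(x)$ lies in $[f_0(x-h\mathbf 1),f_0(x)]$. For each $x$ and large $C$, Bernstein's inequality shows that $|V_h(x)-\mathbb EV_h(x)|\le\sigma_h$ for all these $h$, with probability at least $1-1/n$.

On that event, the estimator $\widetilde f=0\vee\max_h(V_h-\sigma_h)\wedge1$ has error at $x$ at most
$$\Delta(x)=1\wedge\min_h\{f_0(x)-f_0(x-h\mathbf 1)+2\sigma_h\}.$$
Moreover, $\int\{f_0(x)-f_0(x-h\mathbf 1)\}\,dP(x)\le dh$. For $y\in(0,1]$, choose the smallest $h$ with $\sigma_h\le y/4$. Markov's inequality gives
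$$P(\Delta>y)\lesssim1\wedge(\log n/n)^{1/d}y^{-1-2/d},$$
and this bound is trivial if no such $h$ exists. Integrating against $qy^{q-1}dy$ proves (3.2). ∎

## Appendix A. Some useful tools

**(A1) Dilworth's theorem** [Dil50]. A finite partial order of width $w$ is a disjoint union of $w$ chains.

**(A2) Fano's inequality.** Suppose that $m\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac14\log m$. Then the error probability $p$ of any test under the uniform prior satisfies
$$\tfrac34\log m\le-p\log p-(1-p)\log(1-p)+p\log m .$$
In particular $p\ge1/10$, since otherwise the right side is at most $0.6\log m$.

**(A3) Chains** [Zha02]. On a chain of $m$ points, $R_2\lesssim m^{1/3}$.

**(A4) Upper and lower sets.** Let $d\ge3$, and let $X_1,\dots,X_k$ be i.i.d. uniform on an axis-parallel box in $\mathbb R^d$. Let the $\xi_i$ be i.i.d. standard Gaussian or Rademacher variables, independent of the $X_i$. With the supremum taken over the upper and lower subsets of the box,
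$$\Big\|\sup_U\Big|\sum_{i\le k}\xi_i\mathbf 1_U(X_i)\Big|\Big\|_{5/2}\lesssim k^{1-1/d}.$$
The bound on the first moment is [Han21, Theorem 2.3] with $\alpha=d-1$, combined with the multiplier inequality as in the proofs of Theorems 3.1 and 3.6 there. The Hoffmann-Jørgensen inequality [vdVW96, Proposition A.1.6] extends it to the stated moment.

## References

[Bir83] L. Birgé, *Approximation dans les espaces métriques et théorie de l'estimation*, Z. Wahrsch. Verw. Gebiete **65** (1983).

[BM93] L. Birgé and P. Massart, *Rates of convergence for minimum contrast estimators*, Probab. Theory Related Fields **97** (1993).

[BG70] D. L. Burkholder and R. F. Gundy, *Extrapolation and interpolation of quasi-linear operators on martingales*, Acta Math. **124** (1970).

[CGS18] S. Chatterjee, A. Guntuboyina and B. Sen, *On matrix estimation under monotonicity constraints*, Bernoulli **24** (2018).

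[DZ20] H. Deng and C.-H. Zhang, *Isotonic regression in multi-dimensional spaces and graphs*, Ann. Statist. **48** (2020).

[Dil50] R. P. Dilworth, *A decomposition theorem for partially ordered sets*, Ann. of Math. **51** (1950).

[Han21] Q. Han, *Set structured global empirical risk minimizers are rate optimal in general dimensions*, Ann. Statist. **49** (2021); arXiv:1905.12823.

[HWCS19] Q. Han, T. Wang, S. Chatterjee and R. J. Samworth, *Isotonic regression in general dimensions*, Ann. Statist. **47** (2019).

[KDR19] G. Kur, Y. Dagan and A. Rakhlin, *Optimality of maximum likelihood for log-concave density estimation and bounded convex regression*, arXiv:1903.05315.

[KGGS24] G. Kur, F. Gao, A. Guntuboyina and B. Sen, *Convex regression in multidimensions: suboptimality of least squares estimators*, Ann. Statist. **52** (2024).

[LRS15] T. Liang, A. Rakhlin and K. Sridharan, *Learning with square loss: localization through offset Rademacher complexity*, COLT (2015).

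[PS22] A. Pananjady and R. J. Samworth, *Isotonic regression with unknown permutations: statistics, computation and adaptation*, Ann. Statist. **50** (2022).

[PN24] A. Prasadan and M. Neykov, *Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint*, arXiv:2406.05911.

[vdVW96] A. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer (1996).

[Vit96] R. A. Vitale, *The Wills functional and Gaussian processes*, Ann. Probab. **24** (1996).

[YB99] Y. Yang and A. Barron, *Information-theoretic determination of minimax rates of convergence*, Ann. Statist. **27** (1999).

[Zha02] C.-H. Zhang, *Risk bounds in isotonic regression*, Ann. Statist. **30** (2002).
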